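Claude

*Autonomous unpublished manuscript*

Summary: A resource is divided among activities whose losses are inverse powers with arbitrary positive exponents. For every range of exponents we find, within absolute constant factors, the order up to which the derivatives of the minimum loss must alternate in sign between break points. The exact asymptotic value is obtained near the threshold at which this order becomes infinite.

# THE SIGNS OF THE HIGHER DERIVATIVES OF THE MINIMUM IN THE INVERSE POWER CASE

## §1. Introduction.

Let $p$ be a positive probability vector and put

$$g(x_0)=\min\Big\{\sum_{j=1}^n p_jq_j(x_j):\ x_j\ge0,\ \sum x_j=x_0\Big\}.\tag{1}$$

R. M. Thrall showed in RM-935 that $g$ inherits from the $q_j$ a negative first derivative and a positive second derivative, the latter except at finitely many break points. He also solved the problem for

$$q_j(t)=\Big(\frac{s_j}{s_j+t}\Big)^{\gamma_j}\qquad(s_j>0,\ \gamma_j>0)\tag{2}$$

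when the $\gamma_j$ are equal. His formula shows that the derivatives of all orders then alternate in sign. We ask how far this persists when the exponents differ.

Call $r_j=\gamma_j+1$ the *index* of $q_j$. For $1<\alpha\le\beta\le\infty$, let $N(\alpha,\beta)$ be the supremum of the integers $N$ such that

$$(-1)^kg^{(k)}(x_0)\ge0\qquad(k=1,\dots,N)$$

away from the break points, in every problem (1), (2) whose indices lie in $[\alpha,\beta]$. The number $n$ is unrestricted.

We find that $N$ is infinite for $\beta\le3\alpha$. Our main results concern the remaining case, $\delta=\beta/\alpha-3>0$. Here $N$ lies between two absolute positive multiples of

$$\alpha\,(1+\delta^{-2})\log(2+1/\delta),\tag{3}$$

and as $\delta\to0$, uniformly in $\alpha>1$,

$$N(\alpha,\beta)\sim\frac{16}{\pi^2}\,(2\beta+1)\,\frac{\log(1/\delta)}{\delta^2}.\tag{4}$$

Moreover $7\alpha<N(\alpha,\infty)\le9\alpha+O(1)$ for large $\alpha$. All the upper bounds come from examples with two activities and no break points.

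In economics $-g$ is the utility of a representative consumer. Alternation to all orders is the property studied by Brockett and Golden (Management Science, 1987) and by Caballé and Pomansky (J. Economic Theory, 1996). Hara, Huang and Kuzmics (J. Economic Theory 137, 2007) proved inheritance theorems of low order, for example for convexity of risk tolerance. Mostovyi, Sîrbu and Zariphopoulou (arXiv:2002.01084) treat alternation of finite and infinite order for the *inverse* of the marginal utility, which is a different property. For $\beta\le2\alpha$, the equality $N=\infty$ can be deduced from the first passage theorem for Lévy processes without positive jumps (Bertoin, *Lévy Processes*, Chapter VII). I know of no earlier estimate of the size of $N$ when it is finite. The tools used below are classical: Lagrange inversion, saddle points, and the methods of van der Corput and Darboux.

## §2. Notation and Preliminaries.

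We use the following consequence of Theorems 1 and 2 of RM-935. The minimizing vector $\bar x$ is unique. On each open interval determined by the break points, the set $E$ of its positive components is fixed, and $g'(x_0)=p_jq_j'(\bar x_j)$ for $j\in E$.

Put $M=-g'$ and $x=x_0+\sum_E s_j$. For the functions (2) we obtain

$$x=\sum_{j\in E}c_jM^{-1/r_j},\qquad c_j>0.\tag{5}$$

A function $M(x)$ on $x>0$ will be called *admissible* if it is defined by an equation (5) with all $r_j$ in $[\alpha,\beta]$.

Every admissible function arises in this way, near any given $x$ and up to a positive factor. Indeed, choose $M_0>M(x)$ and put $s_j=c_jM_0^{-1/r_j}$ and $p_j=Ks_j/\gamma_j$, where $K$ makes $\sum p_j=1$. All the initial slopes $p_jq_j'(0)$ equal $-K$, so there are no break points, and

$$-g'(x_0)=(K/M_0)\,M\big(x_0+\textstyle\sum s_j\big).$$

Suppose that $m\ge2$ and $(-1)^mM^{(m)}\ge0$ for all $x>0$. Then $(-1)^{m-1}M^{(m-1)}$ is non-increasing. It cannot become negative, since $M$ would then be unbounded at infinity. We have proved the following lemma.

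**Lemma 1.** *For $m\ge1$, we have $N(\alpha,\beta)>m$ if and only if $(-1)^mM^{(m)}(x)\ge0$ for every admissible $M$ and every $x>0$.*

Clearly $N\ge2$, and $N$ is non-decreasing in $\alpha$ and non-increasing in $\beta$.

Write $M=e^{-v}$, so that (5) takes the form $x=R(v)$. Cauchy's formula for the derivatives of $M'$ gives

$$(-1)^mM^{(m)}(x)=-(m-1)!\ \operatorname{Res}\ e^{-v}\,(x-R(v))^{-m},\tag{6}$$

the residue being taken at the real root of $R(v)=x$.

## §3. An Integral Formula.

Let $3\alpha\le\beta<\infty$ and put

$$\kappa=\frac\beta\alpha,\qquad\theta=\frac{\pi}{\kappa-1},\qquad\eta=\frac\pi2-\theta,\qquad B=\beta+1>4.$$

In the variable $w=M^{-1/\beta}$, equation (5) reads

$$x=\Phi(w)=\sum c_jw^{k_j},\qquad1\le k_j\le\kappa .$$

If $0<\arg w=\varphi\le\theta$, all terms of $\Phi(w)$ lie in the cone of arguments $[\varphi,\kappa\varphi]$. This cone is convex and contains no positive number. Hence the positive root $w(x)$ is the only zero of $x-\Phi$ in the sector $|\arg w|\le\theta$. Also $|\Phi|\to\infty$ uniformly as $|w|\to\infty$.

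By (6) and symmetry about the real axis, $(-1)^mM^{(m)}(x)$ is therefore a positive multiple of

$$\operatorname{Im}\int_\Gamma(x-\Phi(w))^{-m}\,w^{-B}\,dw,\tag{7}$$

where $\Gamma$ runs from a point of $(0,w(x))$ to infinity in the upper half of the sector.

By continuity, $m\,w\,\Phi'(w)=B(x-\Phi(w))$ at some point of $(0,w(x))$. We rescale $w$ so that this point is $1$. Let $\nu$ be the probability distribution giving $k_j$ a weight proportional to $k_jc_j$. Then

$$F(w):=\Big(\frac{x-\Phi(1)}{x-\Phi(w)}\Big)^m=\Big(1-\frac BmH(w)\Big)^{-m},\qquad H(w)=\int\frac{w^k-1}{k}\,d\nu(k).\tag{8}$$

We take for $\Gamma$ the segment $w=1+iy$, $0\le y\le\cot\eta$, followed by the ray $\arg w=\theta$, $|w|\ge1/\sin\eta$. Let $J_1$ and $J_2$ be their contributions to $\operatorname{Im}\int Fw^{-B}dw$. If $\eta=0$, the segment is infinite and $J_2$ is absent.

**Lemma 2.** *If $\eta\ge0$ and $B/m$ are smaller than a suitable absolute constant, then $J_1\ge1/(10\sqrt B)$.*

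On the segment,

$$\frac{d}{dy}\operatorname{Re}H=-\int\operatorname{Im}w^{k-1}\,d\nu\le0,$$

because $(k-1)\arg w\le\pi$. Thus $\operatorname{Re}H\le0$ and $|F|\le1$ there.

For $0\le y\le1$ write $Fw^{-B}=e^{Bh(y)}$. Then $h(0)=h'(0)=0$ and $h''(0)=-\int k\,d\nu-B/m$. As $B/m\to0$, the function $h$ and its first three derivatives tend to those of $H-\log w$, uniformly in $\nu$. The third derivative of the latter function has modulus

$$\Big|\int(k-1)(k-2)w^{k-3}d\nu-2w^{-3}\Big|,$$

which is at most $4$ when $\kappa=3$. We may therefore assume that $-3.25\le h''(0)\le0$ and that $|h'''|\le4.5$ on $[0,1]$.

Put $y=2t/\sqrt B$. Since $B>4$, we have for $0\le t\le1$

$$|\operatorname{Im}Bh|\le3t^3,\qquad\operatorname{Re}Bh\ge-6.5t^2-3t^3.$$

Hence $\operatorname{Re}(Fw^{-B})$ is at least $e^{-8t^2}\cos\frac38$ for $t\le\frac12$, and is positive for $t\le0.8$. On the rest of the segment its modulus is at most $(1+4t^2/B)^{-B/2}\le(1+t^2)^{-2}$. It follows that

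$$\frac{\sqrt B}{2}J_1\ \ge\ \cos\tfrac38\int_0^{1/2}e^{-8t^2}dt-\int_{0.8}^\infty\frac{dt}{(1+t^2)^2}\ >\ 0.27-0.21,$$

and the lemma is proved.

When $\beta=3\alpha$, the lemma shows that (7) is positive for all sufficiently large $m$. With Lemma 1 this gives the following theorem.

**Theorem 1.** *If $1<\alpha\le\beta\le3\alpha$, then $N(\alpha,\beta)=\infty$.*

## §4. The Case of Ratio Near Three.

Now let $\eta>0$ and put $L=\log(1/\eta)$. Since $\eta=\pi\delta/(4+2\delta)$, the next theorem is equivalent to (4).

**Theorem 2.** *As $\beta/\alpha$ decreases to $3$,*

$$N(\alpha,\beta)=(1+o(1))\,(2\beta+1)\,L/\eta^2,$$

*uniformly in $\alpha>1$. The upper bound is given by a problem with two activities, of indices $\alpha$ and $\beta$.*

We prove the lower bound here and the upper bound in §5. Fix $0<\varepsilon<1$ and let

$$m=\lfloor(1-\varepsilon)(2\beta+1)L/\eta^2\rfloor.$$

For small $\eta$, Lemma 2 applies and

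$$(\sec\eta)^m\le\eta^{-(1-\varepsilon/2)(\beta+1/2)}.\tag{9}$$

By Lemmas 1 and 2 it suffices to show that $\sqrt B\,J_2\to0$ uniformly.

On the ray put $w=e^{\sigma+i\theta}$ and $m\Phi/x=e^{i\theta}(\psi+i\chi)$. With positive coefficients $b_j$,

$$\psi(\sigma)=\sum b_j\cos((k_j-1)\theta)\,e^{k_j\sigma},\qquad\chi(\sigma)=\sum b_j\sin((k_j-1)\theta)\,e^{k_j\sigma}.$$

The function $\chi$ is non-negative and non-decreasing. Let $G=(1-\Phi/x)^{-m}$ and $e^{-\sigma_0}=\sin\eta$. Since $F/G$ is a constant between $0$ and $1$,

$$|J_2|\le\Big|\int_{\sigma_0}^\infty Ge^{-\beta\sigma}d\sigma\Big|,\qquad|G|^{-2/m}=\Big(\sin\eta-\frac\psi m\Big)^2+\Big(\cos\eta+\frac\chi m\Big)^2.\tag{10}$$

In particular $|G|\le(\sec\eta)^m$, and so $|J_2|\le(\sec\eta)^m\eta^\beta/\beta$. If $\beta\ge2/\varepsilon$, then (9) bounds this by $\eta^{1/2}/\beta$, which is enough.

Suppose then that $\beta<2/\varepsilon$. We must gain a factor of about $\eta^{1/2}$ from the oscillation of $G$. Constants $C$ may now depend on $\varepsilon$. Let

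$$\Omega=\{\sigma\ge\sigma_0:\ 1/\eta\le\psi\le2m\eta,\ \ \chi\le m\eta^2\}.$$

If $\psi>2m\eta$ or $\chi>m\eta^2$, then (10) gives $|G|\le1$. If $\psi<1/\eta$, it gives $|G|\le(1-2/m)^{-m/2}\le4$. Thus the complement of $\Omega$ contributes $O(\eta^3)$. We may assume that $\psi$ is not identically zero, since otherwise $\Omega$ is empty.

The coefficients of $\psi$ are positive for $k_j<k_0=(1+\kappa)/2$ and negative for $k_j>k_0$. By Descartes' rule for exponential sums, each of $\psi'$, $\psi''$, $\psi'+\psi/4$, $\psi'-\psi/4$ has at most one real zero. Hence $\Omega$ is the union of a bounded number of intervals on each of which $\psi$ and $\psi'$ are monotone and $|\psi'|-\psi/4$ does not change sign. Furthermore

$$\psi''-(1+k_0)\psi'+k_0\psi=\sum b_j(k_j-1)(k_j-k_0)\cos((k_j-1)\theta)\,e^{k_j\sigma}\le0.$$

Since $k_0\ge2$, this gives $\psi''\le-\psi$ wherever $|\psi'|\le\psi/4$. On each of our intervals, therefore, either $|\psi'|\ge1/(4\eta)$ throughout or $|\psi''|\ge1/\eta$ throughout.

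Van der Corput's lemma (Stein, *Harmonic Analysis*, Chapter VIII, §1) bounds $|\int e^{i\psi}|$ over an interval by $C/\Lambda$ if $\psi'$ is monotone and $|\psi'|\ge\Lambda$, and by $C/\sqrt\Lambda$ if $|\psi''|\ge\Lambda$. Thus

$$\Big|\int e^{i\psi}d\sigma\Big|\le C\eta^{1/2}\tag{11}$$

over every subinterval of $\Omega$.

Put $A=Ge^{-i\psi-\beta\sigma}$. On $\Omega$ we have $|\Phi/x|\le3\eta$, and $e^{i\theta}=i+O(\eta)$. Consequently

$$\Big|\frac{A'}A\Big|=\Big|\frac{e^{i\theta}(\psi'+i\chi')}{1-\Phi/x}-i\psi'-\beta\Big|\le C(\eta|\psi'|+\chi')+\beta.$$

The variations of $\eta\psi$ and of $\chi$ on $\Omega$ are $O(m\eta^2)=O(L)$. Since $|A|\le(\sec\eta)^me^{-\beta\sigma}$, both $\sup_\Omega|A|$ and $\int_\Omega|A'|$ are at most $CL\,\eta^\beta(\sec\eta)^m$. Integrating by parts and using (11) and (9), we get

$$\Big|\int_\Omega Ae^{i\psi}d\sigma\Big|\le CL\,\eta^{\beta+1/2}(\sec\eta)^m\le CL\,\eta^{\varepsilon}\to0.$$

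Hence $N>m$ for small $\eta$, as required.

## §5. An Example with Two Activities.

Fix $0<\varepsilon<1$ and take

$$\Phi(w)=w+w^\kappa/\kappa,\qquad m=\lceil(1+\varepsilon)(2\beta+1)L/\eta^2\rceil.$$

We shall find $x=1/t$ for which (7) is negative. All estimates are for $\eta\to0$ and are uniform in $\beta$.

With $w=e^{i\theta+z}$ we have $\Phi=e^{i\theta}P(z)$, where $P(z)=e^z-e^{\kappa z}/\kappa$ and $P'(0)=0$. Let $t$ range over the interval

$$\sin\eta\le tP(0)\le(1+1/L)\sin\eta.\tag{12}$$

Put $T=mt$ and $\rho=\beta/T$. Then $T$ is of order $\beta L/\eta$ and $\rho$ is of order $\eta/L$. The expression (7) has the sign of

$$\operatorname{Im}\int_\Gamma(1-t\Phi)^{-m}\,w^{-\beta}\,\frac{dw}w.\tag{13}$$

For $|z|\le1$ the integrand is $e^{-i\beta\theta}e^{TS(z)}dz$, where

$$S(z)=-t^{-1}\log\big(1-te^{i\theta}P(z)\big)-\rho z.$$

On this disc $S$ tends uniformly to $i(e^z-e^{3z}/3)=2i/3-iz^2+\cdots$, and $S'(0)=-\rho$. Hence $S$ has a simple critical point $z_t=O(\rho)$, continuous in $t$, and

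$$TS(z_t)=TS(0)+O(T\rho^2)=TS(0)+o(\beta).\tag{14}$$

Fix a small $d>0$. We compose $\Gamma$ of four parts:

1. the arc $|w|=\rho$, $0\le\arg w\le\theta+d$;
2. the ray $\arg w=\theta+d$, as far as $z=-d+id$;
3. the segments in the $z$-plane from $-d+id$ to $z_t$ and from $z_t$ to $d-id$;
4. the ray $\arg w=\theta-d$, from there to infinity.

This path leaves the sector of §3 only within $|w|\le2$. There $|t\Phi|<1$, so the deformation crosses no pole.

On a ray of argument $\varphi$,

$$\operatorname{Re}\Phi/|w|=\cos\varphi+|w|^{\kappa-1}\cos(\kappa\varphi)/\kappa.$$

For $\kappa=3$ this is at most $-\sin d+\frac13e^{-2d}\sin3d$ on part 2, and at most $\sin d-\frac13e^{2d}\sin3d$ on part 4. Both numbers are negative for small $d$. The expression is monotone in $|w|$ and the sign of $\cos\kappa\varphi$ persists, so it remains negative on both parts for $\kappa$ near $3$. Thus $|1-t\Phi|\ge1$ on parts 2 and 4.

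On part 1 we have $|t\Phi|\le2\beta/m$, so that $|1-t\Phi|^{-m}\le e^{3\beta}$. Parts 1, 2 and 4 together therefore contribute at most

$$Ce^{3\beta}\rho^{-\beta}=\exp\big((1+o(1))\beta L\big).\tag{15}$$

On part 3 the convergence of $S$ gives $\operatorname{Re}(S(z)-S(z_t))\le-\frac12|z-z_t|^2$ and $S''(z_t)\to-2i$. By Laplace's method this part contributes

$$(1+o(1))\sqrt{\pi/T}\ \exp\big(TS(z_t)-i\beta\theta-i\pi/4\big).\tag{16}$$

By (12),

$$T\operatorname{Re}S(0)=-\frac m2\log\big(\cos^2\eta+(\sin\eta-tP(0))^2\big)=(1+\varepsilon+o(1))(\beta+\tfrac12)L.$$

Also $\log T=L+o(\beta L)$. In view of (14), the modulus of (16) is

$$\exp\big(\beta L+(\varepsilon+o(1))(\beta+\tfrac12)L\big),$$

and (15) is negligible in comparison.

It remains to choose the phase. As $t$ traverses (12), the quantity $T\operatorname{Im}S(0)=-m\arg(1-te^{i\theta}P(0))$ changes by $(1+o(1))\,m\eta/L$, which is of order $\beta/\eta$. By (14) the continuous function $T\operatorname{Im}S(z_t)$ changes by more than $2\pi$. For some $t$ the leading term of (16) is therefore a negative multiple of $i$, and (13) is negative.

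By Lemma 1, $N\le m$. This completes the proof of Theorem 2.

## §6. The Case of Unrestricted Ratio.

**Theorem 3.** *For all sufficiently large $\alpha$ we have $N(\alpha,\infty)>7\alpha$. There is an absolute constant $C$ such that $N(\alpha,\infty)\le9\alpha+C$ for all $\alpha>1$.*

We first establish the lower bound. By monotonicity it suffices to show that $N(\alpha,\infty)>m$ when $\alpha=m/7$ and the integer $m$ is large.

Put $M=e^{-\alpha u}$, so that (5) reads $x=X(u)=\sum c_je^{a_ju}$ with $0<a_j\le1$. For $0<\operatorname{Im}u\le\pi$ the value $X(u)$ is never positive. Translate $u$ so that $x-X(0)=7X'(0)$. As in §3, formula (6) shows that $(-1)^mM^{(m)}(x)$ is a positive multiple of $\operatorname{Im}\int W^{-m}du$, where

$$W(u)=e^{u/7}\Big(1-\frac{H(u)}7\Big),\qquad H(u)=\int\frac{e^{au}-1}{a}\,d\nu(a).$$

Here $\nu$ is a probability distribution on $(0,1]$, and the path runs from $0$ to $i\pi$ and then horizontally to the right.

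On the vertical part, the numbers $-\operatorname{Re}H(iy)$ and $\operatorname{Im}H(iy)$ are non-negative. Their sum is at least $\int a^{-1}|e^{iay}-1|\,d\nu\ge2y/\pi$. Hence $|W(iy)|^2\ge1+2y^2/(49\pi^2)$. Moreover

$$\log W(iy)=\Big(\frac1{98}+\frac1{14}\int a\,d\nu\Big)y^2+O(y^3)$$

uniformly in $\nu$. By Laplace's method, the vertical part contributes at least $c/\sqrt m$ for large $m$, with an absolute $c>0$. We show that the horizontal part is exponentially small.

Let $u=\sigma+i\pi$, $\sigma\ge0$. Suppose that $0<\varphi<\pi/2$ satisfies

$$\varphi+2\arg u\ge\pi/2,\qquad(1+\sigma+e^\sigma)\cos\varphi\ge\pi\sin\varphi.\tag{17}$$

The function $D(a)=\operatorname{Re}\big(e^{i\varphi}(e^{au}-1-au)\big)$ has $D(0)=D'(0)=0$ and

$$D''(a)=|u|^2e^{a\sigma}\cos(\varphi+2\arg u+\pi a).$$

By (17), $D$ is first concave and then convex on $[0,1]$, and $D(1)\le0$. Thus $D\le0$ on $[0,1]$, and

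$$|7-H(u)|\ge\operatorname{Re}\big(e^{i\varphi}(7-u)\big)=(7-\sigma)\cos\varphi+\pi\sin\varphi.\tag{18}$$

For $\sigma\le6$ take $\tan\varphi=\pi/(7-\sigma)$. The second condition in (17) holds because $(7-\sigma)(2+2\sigma)\ge14>\pi^2$. The first is clear for $\sigma\le\pi$, while for $\pi\le\sigma\le6$ we have $\arg u>0.48$ and $\varphi>0.68$. So (18) gives $|7-H|^2\ge(7-\sigma)^2+\pi^2$.

Now $e^{-2\tau}-(1-\tau)^2\le3/16$ for $0\le\tau\le1$. Indeed, this holds at the end points. At an interior critical point we have $e^{-2\tau}=1-\tau$, which forces $\tau>3/4$, and the value there is $\tau(1-\tau)$. Taking $\tau=\sigma/7$ and noting that $\pi^2-49\cdot3/16>0.6$, we obtain $|W|^2\ge1+0.6/49$ for $\sigma\le6$.

For $\sigma\ge6$ take $\cot\varphi=\pi/(1+\sigma+e^\sigma)$. Then $\pi/2-\varphi\le\arg u$, so (17) holds, and the right side of (18) exceeds $3$. Hence $|W|\ge\frac37e^{\sigma/7}$, where $\frac37e^{6/7}>1$. The horizontal part is thus exponentially small uniformly in $\nu$, and the lower bound follows.

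For the upper bound we use

$$x=u+e^u,\qquad M=e^{-\alpha u}.\tag{19}$$

If the term $u$ is replaced by $(e^{au}-1)/a$, with $0<a<1$, we obtain a translate of an admissible function with indices $\alpha$ and $\alpha/a$. Its derivatives at a fixed $u$ tend to those of (19) as $a\to0$. It therefore suffices to find derivatives of strictly wrong sign for (19).

Put $U(u)=-e^{u/9}(u+e^u)$, and let $u_0\in(-1,0)$ be its real zero. Let $V(t)=\sum V_mt^m$ be the local inverse of $U$ with $V(0)=u_0$, and let $\rho$ now denote its radius of convergence. Lagrange's formula gives $mV_m=\operatorname{Res}_{u_0}U^{-m}$. Hence by (6)

$$(-1)^mM^{(m)}(0)=-\alpha\,m!\,V_m\qquad\text{when }\alpha=m/9.\tag{20}$$

We shall show that the integers $m$ with $V_m>0$ form an infinite set with bounded gaps.

We claim first that $\rho\le3.3$. Put $y_1=5\pi/4$ and $\sigma_1=\log(y_1\sqrt2)=1.71\ldots$. We check that $|U|^2<10.87<3.3^2$ on the polygonal path with vertices $u_0,\ 0,\ iy_1,\ \sigma_1+iy_1$.

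On the first side $|U|\le1$. On the second, $|U(iy)|^2=1+y^2+2y\sin y$, with derivative $4\cos\frac y2\,(y\cos\frac y2+\sin\frac y2)$. The function increases up to $\pi$, then decreases, then increases. Its values at $\pi$ and at $y_1$ are both less than $10.87$.

On the third side put $b=e^\sigma/\sqrt2$. Then

$$-u-e^u=(b-\sigma)+i(b-y_1),\qquad|U|^2=e^{2\sigma/9}Z,\qquad Z=(b-\sigma)^2+(y_1-b)^2.$$

For $0\le\sigma\le1$,

$$Z'=2(b-\sigma)(b-1)-2b(y_1-b)\le2(0.86-2.27)<-2.8.$$

Thus $Z<10.87$ and $Z'+2Z/9<0$, so $|U|$ decreases. For $1\le\sigma\le\sigma_1$, the numbers $b-\sigma$ and $y_1-b$ lie in $[0,2.22]$ and have sum at most $2.93$. Thus $|U|^2\le1.47\cdot2.22\cdot2.93<10$.

If $\rho>3.3$, analytic continuation would give $V(U(u))=u$ along the whole path. But $\operatorname{Im}U(iy)<0$ for small $y>0$, whereas $\arg U=y_1/9$ at the end of the path. So $U$ is real at some non-real point of the path. This is impossible, since $V$ has real coefficients, and the claim is proved.

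On $[-9,u_0]$ we have $U'<0$, and $U(-9)>3.31$. Hence $V$ is regular at the positive point $t=\rho$.

Further, $|U|>3.3$ on the boundary of the rectangle $-9\le\operatorname{Re}u\le K$, $|\operatorname{Im}u|\le4\pi$, when $K$ is large. So $V$ maps its disc of convergence into this rectangle. At a point of the circle of convergence the cluster set of $V$ is connected and finite, and so $V$ has a limit. The point is singular only if this limit is one of the finitely many critical points of $U$ in the rectangle. Thus $V$ has finitely many singularities on the circle, all of them algebraic branch points.

Let $\ell\ge2$ be their greatest ramification index. Darboux's method (see Flajolet and Sedgewick, *Analytic Combinatorics*, Chapter VI) gives

$$V_m=\rho^{-m}m^{-1-1/\ell}\Big(\sum_j C_j\zeta_j^{-m}+o(1)\Big).$$

Here the $\rho\zeta_j$ are the singularities of ramification index $\ell$, the $C_j$ are non-zero, and no $\zeta_j$ equals $1$. The sum is real and bounded. Over blocks of consecutive integers of increasing length, its mean tends uniformly to zero and its mean square to $\sum|C_j|^2>0$. It therefore exceeds a fixed positive number somewhere in every sufficiently long block.

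By (20), $N(m/9,\infty)\le m$ for an infinite set of $m$ with bounded gaps. Monotonicity in $\alpha$ completes the proof of Theorem 3.

Choose $\delta_0>0$ so small that the ratio of the two sides of (4) lies between $\frac12$ and $2$ for $\delta\le\delta_0$. For $\delta\ge\delta_0$ we have

$$N(\alpha,\infty)\le N(\alpha,\beta)\le N(\alpha,(3+\delta_0)\alpha).$$

Both extremes are of order $\alpha$, by Theorems 2 and 3 and the inequality $N\ge2$. This proves the following corollary.

**Corollary 1.** *For all $\alpha>1$ and $\beta>3\alpha$, the number $N(\alpha,\beta)$ is finite and lies between two absolute positive multiples of (3).*

## §7. A Numerical Example.

The failure can occur at a quite moderate order. In (19) take $\alpha=1$ and $z=e^u$, so that $M=1/z$ and $d/dx=\frac z{1+z}\,d/dz$. Then

$$(-1)^mM^{(m)}=\frac{Q_m(z)}{z(1+z)^{2m-1}},\qquad Q_1=1,\qquad Q_{m+1}=(1+2mz)Q_m-z(1+z)Q_m'.$$

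The recursion gives

$$\begin{aligned}Q_{11}={}&1+20z+190z^2-224z^3+172760z^4-4495904z^5+41126400z^6\\&-152588400z^7+247239936z^8-169188480z^9+39916800z^{10},\end{aligned}$$

and $Q_{11}(3/2)<-3\cdot10^7$. By continuity and §2, whenever $\gamma_1$ is sufficiently small and $\gamma_2$ sufficiently large, there is a problem (1), (2) with two activities and no break points in which $g^{(12)}$ takes a negative value.

I have not determined whether twelve is the least order at which a failure can occur, nor whether $N(\alpha,\infty)/\alpha$ has a limit.
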